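# Spatially Varying Deblurring in Quasi-Linear Time, applied to the Proximal Step of Plug & Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Plug & Play algorithms evaluate the proximal operator of the data term at each iteration. When the blur changes from one image region to the next, this step is considered intractable. We show that it takes quasi-linear time. For an image of $n$ pixels, kernels of bounded size, and a bounded number of regions of any shape with total perimeter $O(\sqrt n)$, relative accuracy $\varepsilon$ is reached in $n\,\mathrm{polylog}(n\kappa/\varepsilon)$ bit operations, where $\kappa$ bounds the condition number. Nothing is assumed about the frequency response of the kernels. The proof compresses the problem into a sparse linear system of the size of the region boundaries, to which a recent solver of Kelner applies. A converse reduction shows that the two problems have the same complexity in every dimension $d\ge2$.

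## 1. Introduction

Let $y$ be a noisy observation of $Hx$, where $x$ is an image and $H$ a known degradation. Plug & Play (PnP) methods [1, 2] estimate $x$ by alternating a denoiser with the data step

$$\operatorname{prox}(v)=\arg\min_x\ \tfrac12\|x-v\|^2+\tfrac\alpha2\|Hx-y\|^2=A^{-1}(v+\alpha H^Ty),\qquad A=I+\alpha H^TH. \tag{1}$$

For a periodic convolution, the FFT computes (1) in quasi-linear time for every $\alpha$. Real blur depends on the depth and motion of each object. It is often described by the model of Nagy and O'Leary [3],

$$H=\sum_{i=1}^PU_iK_i, \tag{2}$$

where the $K_i$ are convolutions and the $U_i$ are nonnegative diagonal masks summing to $I$.

Laroche, Almansa, Coupeté and Tassano [4] use (2) with segmentation masks. They regard (1) as intractable for this model, and they linearize ADMM to avoid it. With denoiser level $\sigma_d$, noise level $\sigma$ and regularization weight $\lambda$, one has $\alpha=\sigma_d^2/(\lambda\sigma^2)$, and their convergence conditions imply $\alpha\|H\|^2\le1$. Their guarantee therefore concerns the regime where $A$ has condition number at most 2. We ask what (1) costs in general.

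Conjugate gradient needs about $n\sqrt\kappa$ operations. Nested dissection [5] and capacitance matrices [6, 7] avoid the factor $\sqrt\kappa$, but they solve dense systems of order $\sqrt n$. This costs $n^{3/2}$, or $n^{\omega/2+o(1)}$ with fast matrix multiplication, where $\omega\le9/4$ by [8]. Faster methods have been proposed for one kernel on a rectangle [9, 10, 11], including an $O(n\log^2n)$ arithmetic count stated in [10]. They do not treat several kernels on general regions. Linear-time direct solvers for elliptic problems [12] rely on off-diagonal blocks of low rank, which oscillatory Green's functions lack [13]. Such oscillations arise in deblurring when the frequency response vanishes on a curve, as it does for defocus and linear motion.

In Section 2 we show that (1) can be computed in quasi-linear time, with rounding errors accounted for and a polylogarithmic dependence on $\kappa$. To our knowledge, no such bound was known for this model. The main step is a reduction to a sparse system with about $\sqrt n$ unknowns. Kelner [14], improving on [15], recently showed how to solve sparse systems in nearly quadratic bit complexity, which here means about $n$. We also prove that a result of that strength is necessary.

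The reduction rests on a fast summation scheme for the Green's function of an *arbitrary* kernel on an *arbitrary* interface. Its hierarchy comes from the fast multipole method [16, 17], and its use of equivalent sources on box boundaries from [18]. The approximation in Lemma 1 is related in spirit to [19]. The idea of writing a fast summation scheme as a sparse system is from [20]. Our converse is in the line of the completeness results [21, 22].

## 2. Model

We first define the operators and the size of their interface. We then state the complexity results and describe the algorithm.

### 2.1. Piecewise convolutions

An image is a map $x:\Omega\to\mathbb R^c$, where $\Omega=\{0,\dots,N-1\}^d$, $d\ge2$ and $n=N^d$. Distances between pixels are taken in the sup norm. Norms of vectors and matrices are Euclidean and spectral.

**Assumption 1.** There are kernels $k_1,\dots,k_P:\{-r,\dots,r\}^d\to\mathbb R^{c\times c}$ with $1\le r\le N/2$, labels $\pi:\Omega\to\{1,\dots,P\}$, and an *interface* $\Gamma\subset\Omega$ containing the border of $\Omega$, such that:

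- adjacent pixels outside $\Gamma$ have the same label;
- $(Hx)(u)=(k_{\pi(u)}*x)(u)$ whenever $\operatorname{dist}(u,\Gamma)>r$;
- $H(u,u')=0$ if $u$ and $u'$ are more than $r$ apart in $(\mathbb Z/N)^d$;
- all entries of $H$ and of the $k_i$ have modulus at most 1.

The rows near $\Gamma$ are otherwise arbitrary. Model (2) with normalized blur kernels satisfies the assumption for zero, periodic or reflexive boundary conditions. One takes for $\Gamma$ the border, the pixels where no mask equals 1, and the pixels next to a change of label.

Let $\nu(s)$ be the number of dyadic cubes of side $s$ that meet $\Gamma$. The *size of the interface* is

$$\ell=\max\{s^{d-1}\nu(s):\ s=1,2,4,\dots,\ s<2N\}. \tag{3}$$

It satisfies $N^{d-1}\le\ell\le2^dn$.

In the plane, suppose that $\Gamma$ has $k$ connected components. A component with $m$ pixels is covered by a walk of $2m$ steps, and $s$ consecutive steps meet at most four cubes. Hence $\nu(s)\le8|\Gamma|/s+4k$. Since also $\nu(s)\le4N^2/s^2$, we get

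$$\ell\le8|\Gamma|+4N\sqrt k .$$

A fixed segmentation with rectifiable contours and transitions a few pixels wide therefore has $\ell=O(\sqrt n)$.

### 2.2. Complexity

The input consists of the nonzero entries of $H$, the data of Assumption 1, and $v$, $y$, $\alpha>0$, $\varepsilon\in(0,1)$. Numbers are written in binary with at most $B$ digits. We set

$$\kappa=2+\alpha c^2(2r+1)^{2d},\qquad \Lambda=B+\log(n\kappa/\varepsilon).$$

The spectrum of $A$ lies in $[1,\kappa]$. We write $\tilde O(T)$ for $T\,(cPr\Lambda)^{O(1)}$, with constants depending only on $d$. Costs are bit operations on a random access machine.

**Theorem 1.** *Under Assumption 1, $\operatorname{prox}(v)$ can be computed with relative error $\varepsilon$ in $\tilde O(\ell^2)$ bit operations. In particular, if $d=2$ and $\ell=O(\sqrt n)$, the cost is $\tilde O(n)$.*

This follows from the next theorem, which is proved in Appendix A.

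**Theorem 2 (compression).** *Under Assumption 1, a deterministic algorithm builds, in $\tilde O(n)$ bit operations:*

- *an invertible matrix $C$ of order $\tilde O(\ell)$, with at most three nonzero entries per row, all in $\{\pm1,\pm2\}$;*
- *a bound $\chi=2^{\tilde O(1)}$ on its condition number, and a tolerance $\varepsilon'=2^{-\tilde O(1)}$.*

*From any approximation of $C^{-1}e_1$ with relative error $\varepsilon'$, it recovers $\operatorname{prox}(v)$ with relative error $\varepsilon$ in $\tilde O(n)$ further bit operations.*

**Theorem (Kelner [14]).** *An invertible system of order $m_0$, with $m$ nonzero entries and condition number at most $\chi$, can be solved to relative accuracy $\varepsilon$ in $O(m\,m_0\log(\chi/\varepsilon))$ bit operations, up to polylogarithmic factors.*

We use this only for the small integer systems of Theorem 2, and only in the weaker form $m^2\,\mathrm{polylog}(m\chi/\varepsilon)$. Accuracy may be measured on the residual or on the solution, since the two differ by at most a factor $\chi$. Our reductions are deterministic, so they add no failure probability to that of the solver.

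*Proof of Theorem 1.* Apply Kelner's solver to the system of Theorem 2. We have $m=\tilde O(\ell)$, $\log(\chi/\varepsilon')=\tilde O(1)$ and $n\le\ell^2$. ∎

Say that *sparse systems have exponent $\tau$* if every invertible system with $m$ nonzero entries, $B$-digit data and a given condition number bound $\chi$ can be solved with relative error $\varepsilon$ in $m^\tau(B+\log(m\chi/\varepsilon))^{O(1)}$ bit operations.

**Theorem 3 (equivalence).** *Let $d\ge2$ and $\tau\ge d/(d-1)$. The following are equivalent.*

1. *Sparse systems have exponent $\tau$.*
2. *In dimension $d$, (1) can be computed in $\tilde O(\ell^\tau)$ bit operations under Assumption 1.*
3. *Statement 2 holds for single-channel blurs (2) with nonnegative normalized kernels of radius 6.*

The proof is in Appendix B. For $d=2$, it shows that any proof of Theorem 1 yields a nearly quadratic solver for all sparse systems. For $d=3$ and $\ell=\tilde O(n^{2/3})$, Theorem 1 gives $\tilde O(n^{4/3})$. The instances built in Appendix B have this interface size, so the exponent $4/3$ is optimal unless sparse systems have an exponent below 2.

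### 2.3. The interface algorithm

Let $R=2r$. Let $S$ and $S'$ be the sets of pixels within distance $R$ and $2R$ of $\Gamma$. Define stencils of radius $R$ by

$$a_i(t)=\delta_{t,0}I+\alpha\sum_wk_i(w)^Tk_i(w+t).$$

Their symbols $\hat a_i=I+\alpha\hat k_i^*\hat k_i$ are Hermitian, with spectrum in $[1,\kappa]$.

Embed $\Omega$ in the torus $\mathbb T=(\mathbb Z/L)^d$, where $L$ is the power of two in $[N,2N)$. Let $G^{(i)}$ be the inverse of convolution by $a_i$ on $\mathbb T$, and let $V_i$ be multiplication by the indicator of $\{\pi=i\}\subset\Omega$. The operator

$$Q=\sum_iV_iG^{(i)}V_i \tag{4}$$

deconvolves each region separately and stitches the results. Its residual vanishes outside $S$ (Lemma 4), so only a correction supported on $S$ remains to be found.

> **Algorithm 1.** Computes $x=\operatorname{prox}(v)$.
>
> 1. Set $b=v+\alpha H^Ty$, and compute $f=b-AQb$ by FFT.
> 2. Build a linear circuit of size $\tilde O(\ell)$ that approximates $T$, the $S\times S$ block of $AQ$.
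> 3. Write $Tw=f$ as a sparse system with one unknown per node of the circuit, and solve it.
> 4. Return $x=Q(b+w)$.

Step 2 is the difficult one, because $T$ is dense and its entries can oscillate from pixel to pixel. A resolvent identity reduces $T$ to interactions between the faces of dyadic cubes. In the Fourier domain, two perpendicular faces interact through a matrix $[1/p(\xi,\eta)]$, where $p$ is a positive trigonometric polynomial. Each row of this matrix splits into $\tilde O(1)$ intervals on which $p$ varies by a bounded factor, wherever the near-zeros of $p$ lie. This is enough to apply the matrix with prefix sums.

## 3. Applications

### 3.1. Degradation models

Matrix-valued kernels cover colour images. They also cover super-resolution and demosaicing after a spatially varying blur: group each period of the sampling pattern into one multichannel pixel, and represent discarded samples by zero rows. A region to be inpainted corresponds to the kernel $k_i=0$.

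Since only $\log\alpha$ enters the cost, the regularization can be removed altogether.

**Proposition 1.** *Let $H$ satisfy Assumption 1, and let its nonzero singular values be at least $1/\chi$, with $\chi\ge1$. Then the least-squares solution $H^+y$ can be computed with relative error $\varepsilon$ in $\tilde O(\ell^2)$ bit operations, where $\Lambda$ now includes $\log\chi$.*

*Proof.* Since $H^THH^+y=H^Ty$, we have $H^+y-\operatorname{prox}(0)=A^{-1}H^+y$. The vector $H^+y$ is orthogonal to $\ker H$, so

$$\|H^+y-\operatorname{prox}(0)\|\le\chi^2\alpha^{-1}\|H^+y\|. \tag{5}$$

Also $\|\operatorname{prox}(0)\|\le\|H^+y\|$. Apply Theorem 1 with $\alpha=\lceil2\chi^2/\varepsilon\rceil$ and accuracy $\varepsilon/2$. ∎

Assumption 1 requires neither symmetry nor positivity. Proposition 1 thus applies, after scaling, to finite-difference Helmholtz, Maxwell and elasticity systems with piecewise constant coefficients. In the plane, with interfaces of size $O(\sqrt n)$ and polynomial conditioning, they are solved in quasi-linear time at every frequency, including in geometries that trap waves.

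### 3.2. Compared methods

Table 1 gives the cost of one data step for fixed $c,P,r$ and $\ell=O(n^{1-1/d})$.

| Method | $d=2$ | $d=3$ |
|---|---|---|
| Conjugate gradient | $n\sqrt\kappa$ | $n\sqrt\kappa$ |
| Nested dissection or capacitance matrix | $n^{3/2}$ | $n^2$ |
| The same, with $\omega\le9/4$ | $n^{9/8+o(1)}$ | $n^{3/2+o(1)}$ |
| Solver of [14] applied to $A$ | $n^2$ | $n^2$ |
| **Theorem 1** | $\boldsymbol n$ | $\boldsymbol{n^{4/3}}$ |

*Table 1. Worst-case costs, up to polylogarithmic factors.*

A factorization can be reused while $H$ and $\alpha$ stay fixed. It has to be recomputed when $\alpha$ follows a schedule, as in [2], or when the kernels are being estimated. The bound of Theorem 1 includes all preprocessing.

### 3.3. Limitations

The results are asymptotic. The hidden powers of $r$ and $\Lambda$ are large, we report no experiments, and we do not claim that Algorithm 1 is faster than conjugate gradient at usual image sizes. Masks that vary smoothly over the whole image have $\ell$ of order $n$, and Theorem 1 brings no improvement for them.

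## 4. Conclusion

For planar blur defined by segmentation masks, the proximal operator of the data term costs the same as for a uniform blur, up to polylogarithmic factors, whatever the kernels of bounded size and whatever the regularization weight. In every dimension $d\ge2$, its complexity is that of a general sparse system of the size of the interface, plus the cost of reading the image. Smoothly interpolated masks and a practical implementation remain open.

## A. Compression to the interface

This appendix proves Theorem 2.

A *circuit* is an acyclic graph in which every non-input node is a linear combination, with fixed coefficients, of at most two earlier nodes. Its size is its number of nodes. All circuits below have depth $\tilde O(1)$ and coefficients of modulus at most $2^{\tilde O(1)}$. Complex numbers are treated as pairs of reals. The FFT, all prefix sums of a sequence, and the product by a matrix with $\tilde O(1)$ entries per row have such circuits, of quasi-linear size.

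Induction on the depth gives the following fact.

**(S)** The inputs, and any errors added at the nodes, are amplified by at most $2^{\tilde O(1)}$. Changing every coefficient by at most $\delta\le1$ changes the computed matrix by at most $2^{\tilde O(1)}\delta$.

We may therefore describe circuits with exact coefficients and round these to $\tilde O(1)$ digits afterwards. In Lemmas 1–3, the integer $q\ge1$ is an accuracy parameter, and $\tilde O$ also hides powers of $q$. We will take $q=\tilde O(1)$. Throughout, $s\le L$ is a power of two and $\Theta=\{2\pi j/s:0\le j<s\}$.

**Lemma 1.** *Let $p(\xi,\eta)$ be a real trigonometric polynomial of degree at most $g=cR$ in each variable, with $1\le p\le\kappa^c$. A circuit of size $\tilde O(s)$ computes the matrix $[1/p(\xi,\eta)]_{\xi,\eta\in\Theta}$ with error at most $2^{-q}$ in each entry. It can be built in $\tilde O(s^2)$ bit operations.*

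*Proof.* Fix $\xi\in\Theta$ and let $\varphi=p(\xi,\cdot)$. Unless $\varphi$ is constant, $\varphi'$ has at most $2g$ zeros per period. The total variation of $\log\varphi$ on $[0,2\pi]$ is thus at most $(2g+1)c\log\kappa$.

Compute $\varphi$ on $\Theta$ with relative error at most $1/100$. Scan $\Theta$ in increasing order and cut it into runs as follows. If $\mu$ is the computed value at the first point of the current run, open a new run at the first point whose computed value lies outside $[3\mu/4,5\mu/4]$.

On each run, $|1-\varphi/\mu|\le1/2$. Between the first points of consecutive runs, $\log\varphi$ changes by at least $1/5$. There are therefore at most $1+5(2g+1)c\log\kappa=\tilde O(1)$ runs.

On a run we have

$$\frac1\varphi=\frac1\mu\sum_{j=0}^{q-1}\Big(1-\frac\varphi\mu\Big)^j+\frac{(1-\varphi/\mu)^q}{\varphi},$$

and the last term has modulus at most $2^{-q}$. The first term is a trigonometric polynomial $\sum_{|t|\le gq}\gamma_te^{\mathrm it\eta}$. Its coefficients are bounded by $2^{\tilde O(1)}$, and are computable to $\tilde O(1)$ digits in time $\tilde O(1)$.

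For an input vector $z$, we take the contribution of this run to row $\xi$ to be

$$\sum_{|t|\le gq}\gamma_t\sum_{\eta\in\text{run}}e^{\mathrm it\eta}z(\eta).$$

Each inner sum is a difference of two prefix sums of the sequence $(e^{\mathrm it\eta}z(\eta))_{\eta\in\Theta}$. These $2gq+1$ sequences do not depend on $\xi$, so all their prefix sums take $\tilde O(s)$ nodes in total. Each row adds $\tilde O(1)$ nodes, which are found in time $\tilde O(s)$. ∎

In the next two lemmas, $a$ is one of the stencils $a_i$.

**Lemma 2.** *Let $F\subset(\mathbb Z/s)^d$ be a union of $\tilde O(1)$ hyperplanes $\{u_j=h\}$. Consider the inverse of circular convolution by $a$ on $(\mathbb Z/s)^d$. Its $F\times F$ block is computed within $2^{-q}$ in norm by a circuit of size $\tilde O(s^{d-1})$, which can be built in $\tilde O(s^d)$ bit operations.*

*Proof.* Write $\hat a^{-1}=\operatorname{adj}(\hat a)/p$ with $p=\det\hat a$. The polynomial $p$ is real, has degree at most $cR$ in each variable, and takes values in $[1,\kappa^c]$. The adjugate is the symbol of a stencil of radius at most $cR$ and norm at most $\kappa^c$, which we apply directly.

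After thickening $F$ by $cR$, it suffices to treat the scalar multiplier $1/p$, and to do so separately for each of the $\tilde O(1)$ pairs of hyperplanes.

*Parallel hyperplanes.* The block from $\{u_1=h\}$ to $\{u_1=h'\}$ is a circular convolution in $d-1$ variables. Its multiplier is $s^{-1}\sum_{\xi\in\Theta}e^{\mathrm i\xi(h'-h)}/p(\xi,\cdot)$. We tabulate it in time $\tilde O(s^d)$ and apply it by FFT.

*Perpendicular hyperplanes.* After translating and relabelling the axes, the input $z$ lives on $\{u_1=0\}$ and the output on $\{u_2=0\}$. Write frequencies as $(\xi,\eta,\theta)$ with $\theta\in\Theta^{d-2}$. The Fourier transform $\hat z(\eta,\theta)$ does not depend on $\xi$. The $(d-1)$-dimensional Fourier transform of the output is

$$(\xi,\theta)\longmapsto\frac1s\sum_{\eta\in\Theta}\frac{\hat z(\eta,\theta)}{p(\xi,\eta,\theta)}.$$

Apply Lemma 1 for each of the $s^{d-2}$ values of $\theta$, between two FFTs.

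The errors are multiplied by at most $\tilde O(\kappa^c)$. Increasing $q$ by $\tilde O(1)$ absorbs this factor. ∎

**Lemma 3.** *Let $G$ be the inverse of convolution by $a$ on $\mathbb T$. The $S'\times S'$ block of $G$ is computed within $2^{-q}$ in norm by a circuit of size $\tilde O(\ell)$, which can be built in $\tilde O(n)$ bit operations.*

*Proof.* **1) Frames.** Let $s_0$ be the power of two in $[R,2R)$. For $s=s_0,2s_0,\dots,L$, cut $\mathbb T$ into dyadic cubes of side $s$. Let $A_s$ apply $a$ circularly within each cube separately, and set

$$G_s=A_s^{-1},\qquad E_s=A_L-A_s.$$

These matrices are symmetric, with $G_L=G$, $\|G_s\|\le1$ and $\|E_s\|\le\kappa$.

The *frame* of a cube is the set of its pixels whose ball of radius $R$ in $\mathbb Z^d$ leaves the cube. The rows of $E_s$ vanish outside the frames, and by symmetry so do its columns. Each row has $\tilde O(1)$ nonzero entries. Since $s\ge R$, the matrix $E_s$ only links pixels in equal or adjacent cubes.

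Call a cube *active* if its index is within cyclic distance 2 of the index of a cube of the same side that meets $S'$. Every pixel of $S'$ is within $2s$ of $\Gamma$. The number of active cubes is thus at most

$$9^d\nu(s)\le9^d\ell/s^{d-1}. \tag{6}$$

Let $F_s$ be the union of their frames, and let $\Pi_s$ be the orthogonal projector onto vectors supported on $F_s$. A cube of side $s_0$ equals its frame, so $S'\subset F_{s_0}$. It remains to build a circuit for $X_{s_0}$, where $X_s=\Pi_sG\Pi_s$.

**2) Recursion.** From $G-G_s=-G_sE_sG=-GE_sG_s$ we obtain

$$G=G_s-G_sE_sG_s+G_sE_s\,G\,E_sG_s. \tag{7}$$

Let $s>s_0$ and let $z$ be supported on $F_{s/2}$. Then $G_sz$ is supported in the parents of the active cubes of side $s/2$. Each such parent is within index distance 1 of a cube meeting $S'$, so it and all its neighbours are active. Hence $E_s$ reads $G_sz$ only on $F_s$, and its output is supported on $F_s$. In other words,

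$$W_s:=E_sG_s\Pi_{s/2}=(\Pi_sE_s\Pi_s)(\Pi_sG_s\Pi_{s/2}).$$

Multiplying (7) by $\Pi_{s/2}$ on both sides gives

$$X_{s/2}=\Pi_{s/2}G_s\Pi_{s/2}-(\Pi_{s/2}G_s\Pi_s)W_s+W_s^TX_sW_s, \tag{8}$$

where $W_s^T=(\Pi_{s/2}G_s\Pi_s)(\Pi_sE_s\Pi_s)$.

**3) Size.** The set $F_{s/2}\cup F_s$ is contained in the active cubes of side $s$. In each of them it lies in at most $4dR$ hyperplanes, whose positions relative to the cube are always the same. We build the circuit of Lemma 2 once for each $s$ and copy it in each active cube.

By (6), every block of $G_s$ occurring in (8) then has a circuit of size $\tilde O(\ell)$. So does the sparse matrix $\Pi_sE_s\Pi_s$. The matrix $X_s$ occurs only once in (8), and $X_L$ is given directly by Lemma 2. Sizes and depths therefore add over the $O(\log L)$ levels. The total size is $\tilde O(\ell)$, and the construction time is $\tilde O(L^d+\ell)=\tilde O(n)$.

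**4) Error.** Suppose that all blocks of all the $G_s$ are approximated within $\delta\le1$, and let $\epsilon_s$ be the resulting error on $X_s$. The approximations of $W_s$ and $W_s^T$ have error at most $\kappa\delta$ and norm at most $2\kappa$. Thus (8) gives

$$\epsilon_{s/2}\le\delta+3\kappa\delta+3\kappa^2\delta+4\kappa^2\epsilon_s\le7\kappa^2(\epsilon_s+\delta).$$

Since $\epsilon_L\le\delta$, we get $\epsilon_{s_0}\le(14\kappa^2)^{\log_2L}\delta$. It suffices to take $\log_2(1/\delta)=q+O(\log L\log\kappa)$. ∎

**Lemma 4.** *The spectrum of $Q$ lies in $[1/\kappa,1]$, and $(AQz)(u)=z(u)$ for all $z$ and all $u\notin S$. The $S\times S$ block $T$ of $AQ$ satisfies $T=A_{S,S'}Q_{S',S}$ and $\|T^{-1}\|\le\kappa$.*

*Proof.* The matrix $Q$ is block diagonal, and its blocks are principal submatrices of the $G^{(i)}$. This gives the first claim.

Let $u\notin S$ and $i=\pi(u)$. The ball of radius $R$ around $u$ avoids $\Gamma$, so it lies in $\Omega$ and carries the single label $i$. Every row of $H$ that involves $u$ belongs to a pixel within distance $r$ of $u$. Such a pixel is more than $r$ away from $\Gamma$, so its row is a convolution by $k_i$. Hence $(Ax)(u)=(a_i*x)(u)$ for all $x$. On the same ball, $Qz=G^{(i)}V_iz$. Therefore $(AQz)(u)=(V_iz)(u)=z(u)$.

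It follows that $AQw$ is supported on $S$ whenever $w$ is. For such $w$, $\|Tw\|=\|AQw\|\ge\|w\|/\kappa$.

Finally, let $u\in S$ and $A(u,u')\ne0$. Then $u'$ is within $R$ of $u$ or, in case of wrap-around, within $R$ of the border. In both cases $u'\in S'$. ∎

*Proof of Theorem 2.* The vector $b=v+\alpha H^Ty$ is computed exactly and has entries with $\tilde O(1)$ digits. The case $b=0$ is trivial. Otherwise $x=A^{-1}b$ satisfies $\|x\|\ge\|b\|/\kappa\ge2^{-\tilde O(1)}$. We proceed in three steps.

**a) The interface equation.** By Lemma 4, $f=b-AQb$ is supported on $S$, and $\|f\|\le2\kappa\|b\|$. Let $w=T^{-1}f$, extended by zero. Then $AQ(b+w)=b$, so

$$x=Q(b+w),\qquad\|w\|\le2\kappa^2\|b\|.$$

Let $\delta=\varepsilon/(12\kappa^4)$. Lemma 3, applied to each kernel, together with Lemma 4 and (S), gives a circuit of size $\tilde O(\ell)$ with binary coefficients that computes a matrix $\tilde T$ with $\|\tilde T-T\|\le\delta$. FFTs with $\tilde O(1)$ digits give a vector $\tilde f$ on $S$ with $\|\tilde f-f\|\le\delta\|b\|$.

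We have $\|\tilde T^{-1}\|\le2\kappa$. Hence $\tilde w=\tilde T^{-1}\tilde f$ satisfies

$$\|\tilde w-w\|\le2\kappa\delta(\|b\|+\|w\|)\le6\kappa^4\delta\|x\|=\tfrac\varepsilon2\|x\|. \tag{9}$$

**b) The sparse system.** Form the circuit that takes a scalar $t$ and a vector $z$ on $S$, and outputs $\tilde Tz-t\tilde f$. Replace each multiplication by a binary coefficient with $\tilde O(1)$ additions, subtractions, doublings and halvings. The size remains $\tilde O(\ell)$ and the depth $\tilde O(1)$.

Introduce one unknown per node, inputs included, and impose:

- the equation $t=1$;
- the defining equation of each non-input node, writing a halving as $2g-g'=0$;
- the vanishing of each output.

There are as many outputs as coordinates of $z$, so the system is square. Its right-hand side is $e_1$, and its matrix $C$ has the stated entries. The $z$-part of its solution is $\tilde w$.

**c) Conditioning and recovery.** Take any vector of unknowns, and let $e$ be its image under $C$. Then $|t|\le\|e\|$. By (S), the node values differ from those of the exact circuit on input $(t,z)$ by at most $2^{\tilde O(1)}\|e\|$. The output equations give $\|\tilde Tz\|\le2^{\tilde O(1)}\|e\|$.

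Since $\|\tilde T^{-1}\|\le2\kappa$, a bound of the same form holds for $z$, and then by (S) for all unknowns. Thus $C$ is invertible and $\|C^{-1}\|\le2^{\tilde O(1)}$. This bound is explicit in terms of $\kappa$ and the size and depth of the circuit. As the entries of $C$ are bounded, its condition number is also $2^{\tilde O(1)}$.

A tolerance $\varepsilon'=2^{-\tilde O(1)}$ therefore yields $\tilde w$ within $\varepsilon\|x\|/4$. We add $b$ and apply $Q$ by FFT, with rounding error at most $\varepsilon\|x\|/4$. Since $\|Q\|\le1$, inequality (9) bounds the total error by $\varepsilon\|x\|$. All these steps take $\tilde O(n)$ bit operations. ∎

## B. Sparse systems as deblurring problems

This appendix proves Theorem 3. Consider $2^J$ *slots*, indexed by binary words of length $J$. A *step* is a matrix with entries of modulus at most 2 that is block diagonal over the pairs of slots differing in one given digit.

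We use the theorem of Beneš [23]: every permutation of the slots is a product of $2J-1$ steps, and these can be found in time $2^J\,\mathrm{poly}(J)$.

**Lemma 5.** *Let $\Psi$ be a square matrix with entries of modulus at most 2, supported on at most $2^J$ positions that include the diagonal. After padding with zeros to order $2^J$, it is a product of $O(J^2)$ steps, computable in quasi-linear time.*

*Proof.* Assign a slot to each position, grouped by column. Then compute $\Psi z$ as follows.

1. Permute the slots so that $z_j$ is at the head of the group of column $j$.
2. Overwrite each group with copies of its head, doubling the number of copies in each of $J$ rounds.
3. Multiply each slot by its entry of $\Psi$, and the unused slots by 0.
4. Permute the slots to group them by row.
5. Apply the transpose of the copying map for these groups. This leaves the sum of each group at its head and zeros elsewhere.
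6. Permute the heads to the first slots.

Each round of items 2 and 5 acts on disjoint pairs of slots, so it is a step conjugated by a permutation. Item 3 is a step. There are $O(J)$ permutations in all, and each takes $O(J)$ steps. ∎

*Proof of Theorem 3.* Statement 1 implies statement 2 by Theorem 2, because $n\le\ell^{d/(d-1)}\le\ell^\tau$. Statement 2 contains statement 3.

Assume statement 3. Let $Cw=b$ be an invertible system with $m$ nonzero entries and condition number at most $\chi$. Here $\tilde O$ hides powers of $B+\log(m\chi/\varepsilon)$. Scale the system by a power of two so that the largest entry of $C$ has modulus in $(1/2,1]$. Then $\|C^{-1}\|\le2\chi$.

Choose a multiple $J$ of $d-1$ with $2m\le2^J=O(m)$, and factor $\Psi=I-C$ by Lemma 5.

**a) One slab per step.** A *layer* is an array on $(\mathbb Z/N)^{d-1}$, where $N\ge4\cdot2^{J/(d-1)}$ is fixed below. Split the digits of each slot index into $d-1$ equal groups, read these as coordinates, and multiply by 4. This places the slots in a layer. A step, extended by zero outside the slots, then has the form

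$$Z^hD_++D_0+Z^{-h}D_-.$$

Here $Z$ is the cyclic unit shift along one axis, $h$ is a positive multiple of 4 with $h=O(m^{1/(d-1)})$, and $D_+,D_0,D_-$ are diagonal with entries of modulus at most 2.

To this step we assign a *slab* of layers $x_0,\dots,x_h$. Let $z$ be the last layer of the preceding slab. We impose one equation per pixel:

$$x_j-(-1)^j(Z^jD_++D_0+Z^{-j}D_-)z=0,\qquad j=0,1,2, \tag{10}$$

$$x_j+(Z+I+Z^{-1})(x_{j-1}+x_{j-2})+x_{j-3}=0,\qquad3\le j\le h. \tag{11}$$

The characteristic polynomial of (11) is $(Y+Z)(Y+I)(Y+Z^{-1})$. The formula for $x_j$ in (10) therefore holds for all $j\le h$. Since $h$ is even, $x_h$ is the image of $z$ under the step.

Stack the slabs in order along the last axis. Add a final slab with $h\ge3$, $D_\pm=0$ and $D_0=(-1)^hI$, which acts as the identity. Choose its height so that the total number of layers is an admissible $N\ge12$, with $N=O(m^{1/(d-1)}J^2)$.

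Close the stack periodically. In the equations (10) of the first slab, replace $z$ by $z+b$, with $b$ placed on the first slots, and move the terms in $b$ to the right-hand side. The last layer now satisfies $z=\Psi(z+b)$. Hence $z+b$ equals $C^{-1}b$ on the first slots.

**b) Conditioning.** Replace the right-hand side by an arbitrary vector $e$. Recurrence (11) factors into three first-order recurrences with orthogonal coefficients. In each slab, therefore,

$$\max_j\|x_j\|=O(N^3)(\|z\|+\|e\|).$$

There are $O(J^2)$ slabs. By linearity, the last layer satisfies $z=\Psi z+e'$ with $\|e'\|\le2^{\tilde O(1)}\|e\|$. On a layer, $I-\Psi$ is the direct sum of $C$ and an identity, so $\|z\|\le2\chi\|e'\|$. All layers are then bounded by $2^{\tilde O(1)}\|e\|$. The square system (10)–(11) is thus invertible, and its inverse has norm at most $2^{\tilde O(1)}$.

**c) Nonnegative kernels.** The rows (11) have nonnegative coefficients with sum 8, coefficient 1 on their own pixel, and zero right-hand side. We divide them by 8 at the end.

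A row (10) can have negative coefficients only on at most three pixels of $z$, and the moduli of its coefficients there sum to at most 6. Add to it 6 times the row (11) of each of these pixels. The result is nonnegative, with sum at most 151. Add a further multiple of one of those rows to bring the sum to 256, and divide by 256.

These row operations keep all numbers binary. They and their inverses have bounded norm. We obtain an equivalent system $Hx=y$, where $H$ is nonnegative, has unit row sums and radius at most 6, and satisfies $\|H^{-1}\|\le2^{\tilde O(1)}$.

The operator $H$ has the form (2) with periodic boundary conditions. The rows (11) use one fixed kernel for each of the $d-1$ lateral axes. The other rows are convex combinations of the $13^d$ shifts of radius at most 6. Assumption 1 holds with $\Gamma$ made of the border and the first three layers of each slab. Hence

$$\ell=O(N^{d-1}J^2)=\tilde O(m),\qquad n=\tilde O(m^{d/(d-1)}),$$

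and the instance is built in $\tilde O(n)$ bit operations.

By (5), a choice $\alpha=2^{\tilde O(1)}$ makes $\operatorname{prox}(0)$ approximate $H^{-1}y$ to any prescribed relative accuracy $2^{-\tilde O(1)}$. Moreover $\|H^{-1}y\|\le2^{\tilde O(1)}\|b\|$ and $\|C^{-1}b\|\ge\|b\|/m$. One call to the algorithm of statement 3, with accuracy $2^{-\tilde O(1)}$, therefore gives $C^{-1}b$ with relative error $\varepsilon$. The total cost is $\tilde O(n+\ell^\tau)=\tilde O(m^\tau)$. ∎
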